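# ON THE RIDGES OF THE NORMAL LIKELIHOOD WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

Two questions are considered for a zero-mean normal sample with missing entries whose complete rows have full rank: (i) what shape can a ridge of the likelihood have? (ii) can a ridge be ruled out efficiently, and how slow can EM be when there is none? Up to homeomorphism, the ridges are exactly the compact components of real algebraic sets. In fact every nonempty compact real algebraic set in $R^k$ is the set of maximum likelihood estimates of $k$ of the covariances, for some sample in which each row is complete or has one observed entry. For samples of this form: (a) deciding whether a given fixed point of EM fails to be the unique maximum likelihood estimate is complete for the existential theory of the reals; (b) for $m=4,16,64,\dots$, with at most $13m^4$ variables and a unique global maximum, the error after $p$ iterations can have exact order $p^{-1/(2^m-2)}$ from almost every nearby start. The samples are specially constructed, and most of their rows are incomplete.

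*Key words and phrases.* EM algorithm, incomplete data, likelihood ridge, real algebraic set, universality.

**1. Introduction.** Wu (1983) studied the limit points of the EM algorithm of Dempster, Laird and Rubin (1977) (henceforth DLR). Under his conditions, a sequence with vanishing steps accumulates in a connected subset of $\mathscr S(L^*)$, the set of stationary points with log-likelihood $L^*$. His Theorems 4 and 5 give convergence when $\mathscr S(L^*)$ is a single point or is discrete. In the remaining case he speaks of a ridge. His one numerical example, due to Murray (1977), is a bivariate normal sample with four complete rows and eight rows having one entry each. It has two isolated maxima.

We ask what a ridge can look like in the model of that example, when more variables are allowed. The familiar ridges come from a lack of identifiability, as when two variables are never observed together (Schafer, 1997). We exclude this cause by requiring complete rows of full rank. It turns out that Murray's pattern of missing values still produces every shape that the algebraic form of the likelihood equations permits.

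Formally, we have $n_+$ independent rows from $N_d(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ ranges over the set $\Omega$ of positive definite matrices. In row $t$ we observe the subvector $y_t$ indexed by a nonempty set $S_t$. Ignoring the missing-data mechanism and an additive constant, the log-likelihood is given by

$$-2L(\Sigma)=\sum_t\{\log\det\Sigma_{S_t}+y_t^T\Sigma_{S_t}^{-1}y_t\},\tag{1}$$

where $\Sigma_S$ is a principal submatrix. We assume throughout that

$$\text{the complete rows span } R^d.\tag{2}$$

A *ridge* is a connected component of some $\mathscr S(L^*)$, possibly a single point. The set of global maxima is denoted by $\hat\Omega$.

A sample satisfying (2) is of *Murray type* if each row is complete or has exactly one observed entry. Let there be $n$ complete rows, with second moment matrix $C$, and $n_i\ge0$ rows showing only variable $i$, with mean square $s_i$. Then

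$$-2L(\Sigma)=n\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}C)\}+\sum_i n_i(\log\sigma_{ii}+s_i/\sigma_{ii}).\tag{3}$$

Section 2.1 contains the main construction and Section 2.2 the classification of ridges. Sections 2.3 and 2.4 give two consequences for EM. Related work is discussed after the results, and Section 3 collects the conclusions.

**2. What can a ridge look like?** A *real algebraic set* is the set of common real zeros of finitely many polynomials. Norms are Euclidean, for matrices as well as vectors. We write $A\asymp B$ if each of $A$, $B$ is at most a constant multiple of the other. We begin with the restriction that every ridge must obey.

THEOREM 1. *For any pattern of missing values satisfying* (2), *the sets $\{L\ge c\}$ are compact, and each $\mathscr S(L^*)$ is a compact union of connected components of a real algebraic set.*

PROOF. Let $\lambda$ and $\lambda'$ be the least and greatest eigenvalues of $\Sigma$. Let $c_0>0$ be the least eigenvalue of $\sum y_ty_t^T$, summed over the complete rows. From (1),

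$$-2L(\Sigma)\ge\log\lambda'+c_0/\lambda+n_+d\min(0,\log\lambda).\tag{4}$$

The right side tends to infinity as $\lambda\to0$ or $\lambda'\to\infty$, which gives compactness.

At a stationary point the derivative of $L(\gamma\Sigma)$ at $\gamma=1$ is zero, so the quadratic terms in (1) add up to $\sum|S_t|$. Hence

$$-2L(\Sigma)=\log\prod_t\det\Sigma_{S_t}+\sum_t|S_t|\quad\text{at every stationary point}.\tag{5}$$

The likelihood equations are rational. Together with (5), this shows that $\mathscr S(L^*)$ is the intersection of $\Omega$ with a real algebraic set. It is open in that set, and it is closed because it is compact. □

2.1 *A sample that solves quadratic equations.* Put $h(y)=\log y+1/y-1$. Since $h(1)=0$ and $h'(y)=(y-1)/y^2$,

$$h(y)\ge\frac{(y-1)^2}{2\max(1,y)^2},\qquad h(y)\ge\log y-1.\tag{6}$$

Up to constants, the complete rows contribute to (3) the sum of $h$ over the eigenvalues of $C^{-1}\Sigma$, and $h$ is concave beyond $2$. If the incomplete rows call for much more variance than the complete rows show, it is therefore cheapest to put the excess in few directions. We shall force $\Sigma$ to contain several identical copies of one matrix, whose excess variance lies in a free direction $x$. Further variables will then impose equations on $x$.

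Let $m\ge4$ be a power of 4, let $q>m$ be an integer, and put

$$r=qm,\quad a=100m^2,\quad b=\frac a{a-1},\quad \beta=\frac1{ab},\quad \tau=\frac{a+(m-1)b}{m}.$$

Since $a+b=ab$, the function $\psi(y)=h(y)-\beta y$ satisfies

$$\psi'(y)=\frac{(y-b)(a-y)}{aby^2}.\tag{7}$$

Identify $R^r$ with the $q\times m$ matrices, with $\langle u,v\rangle=\operatorname{tr}u^Tv$. For a symmetric $m\times m$ matrix $A$, let $\tilde A$ be the operator $u\mapsto uA$. Its eigenvalues are those of $A$, each repeated $q$ times. For a unit vector $x\in R^m$, let $Z_x=\tilde A$ with $A=bI+(a-b)xx^T$. Then

$$\langle u,Z_xu\rangle=b\|u\|^2+(a-b)\|ux\|^2.\tag{8}$$

Call $u$ *balanced* if $u^Tu=I/m$. For balanced $u$ we have $\|u\|=1$, and (8) equals $\tau$ for every $x$.

LEMMA 1. *There are rational balanced matrices $u_1,\dots,u_J$, with $J\le8r^2$ and with $u_1,\dots,u_r$ an orthonormal basis, that have the following property. If $Z$ is a symmetric operator on $R^r$ and $\rho=\max_{i\le J}|\langle u_i,Zu_i\rangle-\tau|$, then $\|Z-\tilde A\|\le4mr\rho$ for some symmetric $A$ with $\operatorname{tr}A=m\tau$.*

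PROOF. A balanced matrix has the form $u=m^{-1/2}(v_1,\dots,v_m)$ with orthonormal $v_j\in R^q$. Dividing $Z$ into $q\times q$ blocks, we have

$$\langle u,Zu\rangle=m^{-1}\sum_{j,k}v_j^TZ_{jk}v_k.$$

Let $(\omega_{kj})$ be a Hadamard matrix of order $m$. The $r$ choices $v_j=\omega_{kj}e_{l+j}$, with $k\le m$, $l\le q$ and subscripts of $e$ taken modulo $q$, give an orthonormal basis.

For each ordered pair $i\ne i'$ in $\{1,\dots,q\}$, put $w=(3e_i+4e_{i'})/5$ and $w'=(4e_i-3e_{i'})/5$. We add two groups of matrices. In each, the unspecified columns are fixed, distinct coordinate vectors other than $e_i,e_{i'}$. This is possible because $q>m$.

(a) For $j\ne k$ and $(v,v')=(e_i,e_{i'})$ or $(w,w')$, take $v_j=\pm v$ and $v_k=\pm v'$. The alternating sum of the four values of $\langle u,Zu\rangle$ is $(8/m)v^TZ_{jk}v'$. Hence $|v^TZ_{jk}v'|\le m\rho/2$.

(b) For each $j$ and $v=e_i$, $e_{i'}$ or $w$, take $v_j=\pm v$, with the same other columns in all six cases. Averaging over the sign shows that the three numbers $v^TZ_{jj}v$ differ by at most $2m\rho$.

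The total number of matrices is at most $r+8m^2q(q-1)\le8r^2$. For a block $K$,

$$25\,w^TKw'=12(K_{ii}-K_{i'i'})-9K_{ii'}+16K_{i'i},$$

and for a symmetric block, $25\,w^TKw=9K_{ii}+16K_{i'i'}+24K_{ii'}$. So in every block the off-diagonal entries, and the differences of diagonal entries, are at most $3m\rho$ in absolute value.

With $A_{jk}=q^{-1}\operatorname{tr}Z_{jk}$ we obtain $\|Z-\tilde A\|\le3mr\rho$. The orthonormal basis gives $|\operatorname{tr}Z-r\tau|\le r\rho$. Adding $\gamma I$ to $A$, for a suitable $|\gamma|\le\rho$, therefore corrects the trace. □

The number $\psi^*=\operatorname{tr}\psi(Z_x)$ does not depend on $x$.

LEMMA 2. *Let $Z$ be positive definite, with $\|Z-\tilde A\|\le\delta\le m^{-1/2}$ and $\operatorname{tr}A=m\tau$. If $x$ is a unit eigenvector for the greatest eigenvalue of $A$, then*

$$\operatorname{tr}\psi(Z)-\psi^*\ge\frac{\|Z-Z_x\|^2}{16a^2}-(m+1)\delta^2.$$

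PROOF. Let $y_1\ge\dots\ge y_m>0$ have sum $m\tau+e$, where $|e|\le1$, and let $y^*=(a,b,\dots,b)$. We first show that

$$\Delta:=\sum_j\{\psi(y_j)-\psi(y^*_j)\}\ge\frac{\|y-y^*\|^2}{8a^2}-e^2.\tag{9}$$

Suppose $y_2\ge20m$. Since $y_1\ge a/m$, (6) gives $\sum h(y_j)\ge\log a+\log20-2$. Also $h(b)\le1/a$ and $\beta\le1/a$. Therefore

$$\Delta\ge\log20-1-(m+1)/a>1.$$

Both $y$ and $y^*$ are positive with sum at most $2a$, so $\|y-y^*\|^2\le8a^2$, and (9) holds.

Suppose $y_2<20m$, so that $y_1\ge a/2$. For $0<t\le20m$ we have $(a-t)/(abt^2)\ge1/(800m^2)$. For $t\ge a/2$ we have $0<(t-b)/(abt^2)\le2/a^2$. Put $S=\sum_{j\ge2}(y_j-b)^2$. Integration of (7) gives

$$a^2\Delta\ge\frac{a^2S}{1600m^2}-(y_1-a)^2\ge(2m+1)S-(y_1-a)^2.$$

Now $y_1-a=e-\sum_{j\ge2}(y_j-b)$, so $(y_1-a)^2\le m(e^2+S)$. Hence $a^2\Delta\ge S+(y_1-a)^2-2me^2$, which again implies (9).

Let $z,\alpha,z^*\in R^r$ list the eigenvalues of $Z,\tilde A,Z_x$ in decreasing order. The inequality of Hoffman and Wielandt (1953) gives $\|z-\alpha\|\le\|Z-\tilde A\|\le\delta$. Split $z$ into the $q$ vectors $(z_l,z_{q+l},\dots,z_{(m-1)q+l})$. Their sums are $m\tau+e_l$, with $\sum e_l^2\le m\delta^2\le1$. Adding the $q$ instances of (9) gives

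$$\operatorname{tr}\psi(Z)-\psi^*\ge\|z-z^*\|^2/(8a^2)-m\delta^2.$$

By the choice of $x$, $\|\tilde A-Z_x\|=\|\alpha-z^*\|$. Thus $\|Z-Z_x\|\le2\delta+\|z-z^*\|$, and so $\|z-z^*\|^2\ge\frac12\|Z-Z_x\|^2-4\delta^2$. The result follows. □

We now construct the sample. Let $f_k(x)=x^TW_kx$, $k=1,\dots,N$, be quadratic forms on $R^m$. Extend the list of Lemma 1 by $q\times m$ matrices with

$$u_{J+k}^Tu_{J+k}=W_k+\lambda_kI,\qquad\lambda_k\ge0.\tag{10}$$

These exist when $\lambda_k$ is large. Then append any finite number of arbitrary matrices, called *spectators*. Let $d$ be the length of the whole list. Put

$$\Lambda=ra,\quad \Gamma=\exp(\Lambda+1),\quad \eta=\frac1{64m^3r^2\Lambda},\quad \kappa=\frac{16a^2}\eta,\quad 0<\varepsilon\le\frac{\sqrt\eta}{5\Lambda^2\Gamma}.\tag{11}$$

Let $G$ be the nonsingular $d\times d$ matrix whose $i$th row is $(u_i,0)$ for $i\le r$ and $(u_i,\varepsilon e_{i-r})$ for $i>r$. Define

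$$\Sigma(x)=G\begin{pmatrix}Z_x&0\\0&I\end{pmatrix}G^T.$$

This is an injective affine function of $xx^T$. Define target variances

$$t_i=\tau\ \ (i\le r),\qquad t_i=\tau+\varepsilon^2\ \ (r<i\le J),\qquad t_{J+k}=b\|u_{J+k}\|^2+(a-b)\lambda_k+\varepsilon^2.$$

By (8),

$$\Sigma(x)_{ii}=t_i\ \ (i\le J),\qquad \Sigma(x)_{J+k,J+k}=t_{J+k}+(a-b)f_k(x).\tag{12}$$

Let $n>d$ be a power of 2, and keep $d$ nonconstant columns of Sylvester's Hadamard matrix of order $n$. As complete rows take $Gz$, where $z$ runs through the $n$ rows of that array. Then $C=GG^T$.

For each $i\le J+N$ take $n_i=\kappa n$ single entries, half equal to $\sqrt{s_i}$ and half to $-\sqrt{s_i}$, where

$$s_i=\tau+\beta\tau^2/\kappa\ \ (i\le r),\qquad s_i=t_i\ \ (r<i\le J+N).$$

For the spectators take $n_i=0$.

THEOREM 2. *For this sample there is a number $L^\circ$ such that $L(\Sigma)\le L^\circ$ on $\Omega$, with equality if and only if $\Sigma=\Sigma(x)$ for a unit vector $x$ satisfying $f_1(x)=\dots=f_N(x)=0$. Moreover, on the set $\{L\ge L^\circ-n/2\}$,*

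$$L^\circ-L(\Sigma)\asymp\min_{\|x\|=1}\Big\{\|\Sigma-\Sigma(x)\|^2+\sum_kf_k(x)^2\Big\}.\tag{13}$$

PROOF. Every $\Sigma\in\Omega$ can be written uniquely as

$$\Sigma=G\begin{pmatrix}Z&ZB^T\\BZ&T+BZB^T\end{pmatrix}G^T,$$

with $Z$ and $T$ positive definite. We index the rows of $B$ and $T$ by $i>r$. Up to a constant, the expression in braces in (3) equals $\operatorname{tr}h(Z)+E$, where

$$E=\operatorname{tr}h(T)+\operatorname{tr}(B^TT^{-1}B).$$

Note that $E\ge0$, with equality only for $T=I$, $B=0$. For $i\le r$,

$$\kappa(\log\sigma+s_i/\sigma)=\kappa h(\sigma/\tau)+\beta(\sigma-\tau)^2/\sigma-\beta\sigma+\text{constant},$$

and $\sum_{i\le r}\sigma_{ii}=\operatorname{tr}Z$. Hence, for a suitable constant $L^\circ$,

$$F:=\frac2n(L^\circ-L)=\{\operatorname{tr}\psi(Z)-\psi^*\}+E+R_0+\kappa R_1+\kappa R_2,\tag{14}$$

where

$$R_0=\beta\sum_{i\le r}\frac{(\sigma_{ii}-\tau)^2}{\sigma_{ii}},\qquad R_1=\sum_{i\le J}h(\sigma_{ii}/t_i),\qquad R_2=\sum_{J<i\le J+N}h(\sigma_{ii}/t_i).$$

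Only the first term of (14) can be negative.

It suffices to consider points with $F\le1$. Since $\beta\tau\le1$ and $h(b)\le h(a)\le\log a$,

$$\operatorname{tr}\psi(Z)-\psi^*+R_0=\operatorname{tr}h(Z)-\operatorname{tr}h(Z_x)+\beta\tau\sum_{i\le r}(\tau/\sigma_{ii}-1)\ge-r(\log a+1)\ge1-\Lambda.$$

Therefore

$$E+\kappa R_1\le\Lambda.\tag{15}$$

For $i\le J$ it follows that $h(\sigma_{ii}/t_i)\le\Lambda/\kappa<h(2)$, so $\sigma_{ii}\le2t_i$. By (6), and since $t_i\le a$ and $2\tau\le a$,

$$(\sigma_{ii}-t_i)^2\le8a^2R_1\quad(i\le J),\qquad \operatorname{tr}Z\le\Lambda.$$

By (6) and (15) the eigenvalues of $T$ are at most $\Gamma$. Consequently

$$\|T-I\|^2\le2\Gamma^2E,\qquad\|B\|^2\le\Gamma E.\tag{16}$$

Now compare $\sigma_{ii}-t_i$ with $\langle u_i,Zu_i\rangle-\tau$. They are equal for $i\le r$. For $r<i\le J$ their difference is

$$2\varepsilon\langle u_i,ZB_i\rangle+\varepsilon^2\langle B_i,ZB_i\rangle+\varepsilon^2(T_{ii}-1),$$

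where $B_i$ is row $i$ of $B$. By the bounds just obtained, its absolute value is at most $3\varepsilon\Lambda^2\Gamma\sqrt E$. The number $\rho$ of Lemma 1 thus satisfies

$$\rho^2\le16a^2R_1+18\varepsilon^2\Lambda^4\Gamma^2E\le\eta(E+\kappa R_1).$$

For $\delta=4mr\rho$ we get $\delta^2\le(E+\kappa R_1)/(4m\Lambda)\le1/(4m)$. Lemmas 1 and 2 now apply, and $(m+1)\delta^2\le\frac12(E+\kappa R_1)$. So for some unit vector $x$,

$$F\ge\frac{\|Z-Z_x\|^2}{16a^2}+\frac12(E+\kappa R_1)+\kappa R_2.\tag{17}$$

In particular $F\ge0$ on all of $\Omega$.

It remains to prove (13), which includes the statement about equality. The set $\{F\le1\}$ is compact by Theorem 1. On it, (6), (16) and (17) bound $\|\Sigma-\Sigma(x)\|^2$ and all $(\sigma_{ii}-t_i)^2$, $i\le J+N$, by a constant times $F$. By (12) the same is true of $f_k(x)^2$. This is one half of (13).

For the other half, $F-\kappa R_2$ vanishes together with its gradient at every $\Sigma(x)$. Indeed $\psi'(a)=\psi'(b)=0$, while $E,R_0,R_1$ are nonnegative and vanish there. By Taylor's theorem $F-\kappa R_2=O(\|\Sigma-\Sigma(x)\|^2)$, uniformly in $x$. Finally (12) gives $R_2=O(\|\Sigma-\Sigma(x)\|^2+\sum f_k(x)^2)$. □

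The choice of $s_i$ for $i\le r$ supplies a Lagrange multiplier, so that a finite weight $\kappa$ enforces the constraints exactly. This is the idea of the augmented Lagrangian (Hestenes, 1969).

2.2 *Which sets occur?* Put $\pi(\Sigma)=(\sigma_{12},\dots,\sigma_{1,k+1})$. Our main result follows from Theorem 2.

THEOREM 3. *Let $V\subset R^k$ be a nonempty compact real algebraic set. There is a sample of Murray type for which $\pi$ maps $\hat\Omega$ bijectively onto $V$, with a polynomial inverse.*

PROOF. Choose $R$ with $\|y\|<R$ on $V$. By a theorem of Schmüdgen (1991), a polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials. Thus $1-\|y\|^2/R^2=\|g(y)\|^2$ on $V$, for some polynomial map $g$. The map $y\mapsto v=(y/R,g(y))$ carries $V$ bijectively onto an algebraic subset $V'$ of the unit sphere of some $R^l$. Let $V'$ be defined by polynomials of degree at most $D$, where $D\ge1$.

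Take variables $x_0\in R$ and $x^{(j)}\in(R^l)^{\otimes j}$ for $j=1,\dots,D$. Impose the homogeneous quadratic equations

$$\|x^{(j)}\|^2=x_0^2\quad(j\le D),\qquad x_0x^{(j+1)}=x^{(j)}\otimes x^{(1)}\quad(j<D).$$

Each polynomial defining $V'$ equals $\ell(1,v,\dots,v^{\otimes D})$ for a linear form $\ell$. Impose $x_0\ell(x)=0$ for each of these. Bring the number of variables up to a power of 4 by adding variables $z$ with equations $z^2=0$.

If $x_0=0$, all the variables vanish. The unit solutions are therefore exactly

$$x=\pm(D+1)^{-1/2}(1,v,\dots,v^{\otimes D},0),\qquad v\in V'.$$

By Theorem 2, $y\mapsto\Sigma(x)$ is a polynomial bijection of $V$ onto $\hat\Omega$.

In applying Theorem 2 we use $k+1$ spectators, each having a single nonzero entry, in its first row. For the first spectator the entry is 1, in the column of $x_0$. For the others it is $R(D+1)/(a-b)$, in the column of $x^{(1)}_j$, $j=1,\dots,k$. The covariances in $\Sigma(x)$ between the first spectator and the others are $R(D+1)x_0x_j^{(1)}=y_j$. Renumber the variables so that the spectators come first. □

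The sample mean is zero within every pattern. If a mean vector $\mu$ is also estimated, (3) gains a positive definite quadratic form in $\mu$. Hence Theorem 3 holds for unknown means as well, with $\hat\mu=0$.

COROLLARY 1. *A space is homeomorphic to a ridge of some sample satisfying* (2) *if and only if it is homeomorphic to a compact connected component of a real algebraic set. The sample can always be taken of Murray type, and the ridge to consist of global maxima.*

PROOF. Necessity is Theorem 1. Conversely, let $K$ be a compact component of an algebraic set $X$, with $\|y\|<R$ on $K$. Apply Theorem 3 to $V=\{(y,t):y\in X,\ \|y\|^2+t^2=R^2\}$. The points with $y\in K$ and $t>0$ form a component of $V$ homeomorphic to $K$. □

Every closed connected smooth manifold is diffeomorphic to a component of a real algebraic set (Nash, 1952). So a Klein bottle is a ridge, as are singular sets such as a figure eight. On the other hand, the link of each point of a real algebraic set has even Euler characteristic (Sullivan, 1971). So under (2) no ridge is a segment or a closed disc.

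Exact ridges are exceptional. The matrix $C$ enters (3) through a linear function of $\Sigma^{-1}$, so by Sard's theorem the stationary points are isolated for almost every $C$. The effect of a ridge on likelihood regions, however, survives perturbation.

COROLLARY 2. *Let $V$ be as in Theorem 3, let $U\supset V$ be open, and let $c>0$. For some pattern of Murray type and a nonempty open set of data values,*

$$V\subset\{\pi(\Sigma):L(\Sigma)\ge\max L-c\}\subset U.$$

PROOF. Repeating each row of the sample in Theorem 3 $j$ times multiplies $L$ by $j$. For large $j$, compactness shows that $\pi$ maps $\{L\ge\max L-2c\}$ into $U$. The bound (4) is uniform over nearby samples, so their sets $\{L\ge\max L-c\}$ lie in one compact set. For samples close enough, the log-likelihood changes by less than $c/2$ on that set. Both inclusions follow. □

The closest earlier work on this model is that of Murray (1977) and of Hoşten and Sullivant (2007). The latter showed that the bivariate likelihood equations, with unknown means and generic data, have nine complex solutions. We know of no earlier classification of the ridges. Theorem 3 is modelled on the universality theorems for point configurations (Mnëv, 1988), planar linkages (Kapovich and Millson, 2002) and Nash equilibria (Datta, 2003). The first two reproduce a given set up to stable equivalence or a finite cover, whereas Theorem 3 gives the set itself. The reduction to quadratic equations by tensor powers is the classical Veronese construction.

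2.3 *Can a ridge be ruled out?* The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP. We use the following theorem of Abrahamsen, Adamaszek and Miltzow (2022): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$x_i=1,\qquad x_i+x_j=x_k,\qquad x_ix_j=1\tag{18}$$

has a solution with every variable in $[\frac12,2]$.

THEOREM 4. *Given a rational sample of Murray type, listed row by row, and a rational stationary point $\Sigma^*$, it is $\exists\mathbb R$-complete to decide whether $\hat\Omega\ne\{\Sigma^*\}$. The problem remains $\exists\mathbb R$-hard under the promise that either $\hat\Omega=\{\Sigma^*\}$ or $\hat\Omega$ contains a simple closed curve through $\Sigma^*$.*

PROOF. A global maximum exists. So $\hat\Omega\ne\{\Sigma^*\}$ if and only if some stationary point $\Sigma\ne\Sigma^*$ has $L(\Sigma)\ge L(\Sigma^*)$. By (5) this compares two values of $(\det\Sigma)^n\prod\sigma_{ii}^{n_i}$. Introduce variables for a Cholesky factor of $\Sigma$, for $\Sigma^{-1}$ and for partial products. The condition becomes a system of polynomial size, so the problem is in $\exists\mathbb R$.

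Given a system (18), replace its equations by

$$x_0x_i=x_0^2,\qquad x_0(x_i+x_j-x_k)=0,\qquad x_ix_j=x_0^2.$$

For each original variable add a variable $w_i$ and the equation $(2x_i-x_0)(2x_0-x_i)=w_i^2$. If $x_0=0$, these last equations force $x_i=w_i=0$. If $x_0=1$, they are solvable exactly when $x_i\in[\frac12,2]$. Thus the new system has a nonzero solution if and only if (18) has a solution in the required range.

Add one variable that occurs in no equation, and let $e$ be its coordinate vector. Pad to a power of 4 as before, apply Theorem 2, and put $\Sigma^*=\Sigma(e)$. If (18) has no solution in the range, then $\hat\Omega=\{\Sigma^*\}$. Otherwise the solutions include a plane containing $e$, and its unit vectors give a simple closed curve in $\hat\Omega$ through $\Sigma^*$.

It remains to make the sample rational and of polynomial size. After doubling the forms, each $W_k$ is an integer matrix whose entries have absolute sum at most a fixed integer $\lambda\ge1$. By diagonal dominance, $W_k+\lambda I$ is a sum of matrices $vv^T$ with $v=e_i$ or $e_i\pm e_j$. The number of terms is at most its trace, which is at most $(m+1)\lambda$. Take $q=(m+1)\lambda$, and use these vectors and zeros as the rows of $u_{J+k}$ in (10).

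Then $d$ and the integer $\kappa$ are polynomially bounded, and (11) allows $\varepsilon=2^{-j}$ with $j=O(\Lambda)$. So $G$, $\Sigma^*$ and the $s_i$ are rational and computable in polynomial time.

The single entries affect (3) only through $n_i$ and $s_i$. Write $\kappa ns_i=A/B$ with positive integers $A,B$. The binary expansion of $AB$ expresses it as a sum of $O(\log AB)$ integer squares. Use their square roots, divided by $B$, as the entries for variable $i$, and fill up with zeros. A polynomially large $n$ leaves enough room. □

Thus, even at the global maximum, it is $\exists\mathbb R$-hard to detect a failure of the singleton or discreteness hypothesis in Theorems 4 and 5 of Wu (1983). In this analytic model those hypotheses are not needed for convergence to some point, which follows from the Łojasiewicz argument of Absil, Mahony and Andrews (2005). What is hard to decide is whether that point is the only estimate. An earlier hardness theorem for maximum likelihood is that of Tosh and Dasgupta (2018), who proved NP-hardness for normal mixtures.

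2.4 *Speed of EM when the maximum is unique.* Let $M(\Sigma)$ be the average over all rows of the conditional second moment matrices, given the observed entries. Up to a constant, the E-step gives

$$Q(\Sigma'\mid\Sigma)=-\tfrac12n_+\{\log\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}M(\Sigma))\},$$

so the EM iteration is $\Sigma^{(p+1)}=M(\Sigma^{(p)})$. As a function of $\Sigma'$, the difference $L(\Sigma')-Q(\Sigma'\mid\Sigma)$ is least at $\Sigma'=\Sigma$ (DLR, Lemma 1). Hence

$$M(\Sigma)=\Sigma+\frac2{n_+}\Sigma\,\nabla L(\Sigma)\,\Sigma,\qquad L(M(\Sigma))-L(\Sigma)\ge\frac{n_+}2\operatorname{tr}h(M(\Sigma)^{-1}\Sigma).$$

In particular the fixed points of EM are the stationary points. By (6) and Taylor's theorem, on each set $\{L\ge c\}$,

$$L(M(\Sigma))-L(\Sigma)\asymp\|M(\Sigma)-\Sigma\|^2\asymp\|\nabla L(\Sigma)\|^2.\tag{19}$$

THEOREM 5. *Let $m\ge4$ be a power of 4 and let $\nu=2^m$. There is a sample of Murray type with $d\le13m^4$ whose likelihood has a unique global maximum $\Sigma^*$ with the following property. For Lebesgue almost every starting point in some neighborhood of $\Sigma^*$, as $p\to\infty$,*

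$$\|\Sigma^{(p)}-\Sigma^*\|\asymp p^{-1/(\nu-2)},\qquad L(\Sigma^*)-L(\Sigma^{(p)})\asymp p^{-\nu/(\nu-2)}.$$

PROOF. Apply Theorem 2, with $q=m+1$ and no spectators, to the following forms in $x_0,\dots,x_{m-1}$:

$$x_0x_{j+1}-x_j^2\quad(1\le j\le m-2),\qquad x_{m-1}^2.$$

Their only common zeros have $x_1=\dots=x_{m-1}=0$, so the maximum $\Sigma^*$ is unique. Also $d\le8m^2(m+1)^2+m\le13m^4$.

Near $\Sigma^*$, the manifold $\{\Sigma(x)\}$ has analytic coordinates $t=x_1/x_0$ and $x_{j+1}/x_0-(x_j/x_0)^2$, $1\le j\le m-2$. Add coordinates normal to the manifold, and collect all coordinates except $t$ in a vector $w$. Since $x_{m-1}/x_0=t^{\nu/4}+O(\|w\|)$, (13) shows that $g=L(\Sigma^*)-L$ satisfies $g\asymp t^\nu+\|w\|^2$.

The Hessian of $g$ in $w$ is therefore nonsingular, and $\min_wg\asymp t^\nu$ locally. By the Morse lemma with parameter $t$, followed by an analytic change of $t$, we may assume that

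$$g=t^\nu+\|w\|^2.$$

The sets $U=\{g<\gamma\}$ are invariant under EM and shrink to $\Sigma^*$ as $\gamma\to0$. The constants below do not depend on $\gamma$, once it is small. Put $N_p=\|w_p\|+|t_p|^{\nu-1}$. By (19),

$$g_p-g_{p+1}\asymp N_p^2,\qquad|t_{p+1}-t_p|=O(N_p).\tag{20}$$

In particular every sequence starting in $U$ converges to $\Sigma^*$. Convexity of $t^\nu$ gives $t_p^\nu-t_{p+1}^\nu\le c_1|t_p|^{\nu-1}N_p$. Hence

$$\|w_{p+1}\|^2\le\|w_p\|^2-c_2N_p^2+c_1|t_p|^{\nu-1}N_p\le(1-2\alpha)\|w_p\|^2+\alpha Kt_p^{2\nu-2},\tag{21}$$

for positive constants $c_1,c_2,K$ and some $\alpha\in(0,\frac12)$. Let $W$ be the part of $U$ in which $\|w\|^2<Kt^{2\nu-2}$.

In $W$, (20) gives $t_{p+1}/t_p=1+O(t_p^{\nu-2})$, and (21) gives $\|w_{p+1}\|^2\le(1-\alpha)Kt_p^{2\nu-2}$. So $W$ is invariant when $\gamma$ is small. For a sequence in $W$ we have $g_p\asymp t_p^\nu$, and thus $g_p-g_{p+1}\asymp g_p^{2-2/\nu}$. It follows that

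$$g_{p+1}^{-(1-2/\nu)}-g_p^{-(1-2/\nu)}\asymp1.$$

Therefore $g_p\asymp p^{-\nu/(\nu-2)}$ and $\|\Sigma^{(p)}-\Sigma^*\|\asymp|t_p|\asymp p^{-1/(\nu-2)}$.

Call a starting point in $U$ exceptional if its sequence never enters $W$. For such a sequence, (21) gives $\|w_{p+1}\|^2\le(1-\alpha)\|w_p\|^2$, while $Kt_p^{2\nu-2}\le\|w_p\|^2$. So $\|\Sigma^{(p)}-\Sigma^*\|=O(\theta^p)$, where $\theta=(1-\alpha)^{1/(2\nu-2)}<1$.

The Jacobian of $M$ at $\Sigma^*$ is $I-I_c^{-1}I_o$, where $I_o$ and $I_c$ are the negative Hessians of $L$ and $Q(\cdot\mid\Sigma^*)$. Here $I_c$ is positive definite, $0\le I_o\le I_c$, and $I_o$ has a one-dimensional kernel. So the Jacobian is self-adjoint for the inner product $I_c$. It has a simple eigenvalue 1, with eigenvector $v$ say, and its other eigenvalues lie in $[0,\mu]$ for some $\mu<1$.

Choose $\zeta>0$ with $1-2\zeta>\max(\theta,\mu+2\zeta)$. Take $U$ inside a ball on which the Jacobian differs from its value at $\Sigma^*$ by at most $\zeta$, in the operator norm for $I_c$. Suppose the difference of two points of $U$ has a component of length $\ell$ along $v$ and an orthogonal component of length at most $\ell$. After one iteration these lengths are at least $(1-2\zeta)\ell$ and at most $(\mu+2\zeta)\ell$, respectively.

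By induction, two distinct starting points on a line parallel to $v$ stay at a distance of at least a constant times $(1-2\zeta)^p$. They cannot both be exceptional. The exceptional set is closed in $U$, so it is null by Fubini's theorem. □

Sublinear convergence of EM is known for overfitted mixtures (Dwivedi et al., 2020), where the Fisher information is singular. In Theorem 5 the model is identifiable and the expected information is positive definite, yet the exponent is exponentially small in $d^{1/4}$. The likelihood values meanwhile converge faster than $1/p$. Chains of repeated powers are a standard source of large Łojasiewicz exponents (Kollár, 1999), and the last step of the proof is the usual cone argument of stable manifold theory.

**3. Summary of properties of ridges.** All statements concern zero-mean normal samples whose complete rows span $R^d$.

(i) For any pattern of missing values, each ridge is a compact component of a real algebraic set. Up to homeomorphism every such component occurs, as a ridge of global maxima in a sample of Murray type.

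(ii) Any nonempty compact real algebraic set in $R^k$ is exactly the set of maximum likelihood estimates of $k$ covariances, in some sample of Murray type.

(iii) Exact ridges require special data. Likelihood regions that contain a prescribed compact algebraic set, and lie in a prescribed neighborhood of it, occur for open sets of data.

(iv) For rational samples of Murray type, it is $\exists\mathbb R$-complete to decide whether a given rational fixed point of EM fails to be the unique maximum likelihood estimate.

(v) With a unique global maximum and at most $13m^4$ variables, $m\ge4$ a power of 4, the error of EM can have exact order $p^{-1/(2^m-2)}$ from almost every nearby start.

(vi) Our samples have many variables, and most of their rows are incomplete. We have not determined which shapes remain possible when the proportion of incomplete rows is small.
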